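\documentclass{ifacconf}

\usepackage{amsfonts,amsmath,amssymb}
\usepackage{natbib}

\newenvironment{proofof}[1]{{\em Proof of #1.\ }}{\hfill$\Box$}

\newcommand\bW{\mathbf{W}}
\newcommand\bL{\mathbf{L}}
\newcommand\bP{\mathbf{P}}
\newcommand\bZ{\mathbf{Z}}
\newcommand\bsig{\boldsymbol{\sigma}}
\newcommand\RR{\mathbb{R}}
\newcommand\EE{\mathbb{E}}
\newcommand\cS{\mathcal{S}}
\newcommand\cE{\mathcal{E}}
\newcommand\cD{\mathcal{D}}
\newcommand\cF{\mathcal{F}}
\newcommand\cK{\mathcal{K}}
\newcommand\cU{\mathcal{U}}
\newcommand\dd{\,\mathrm{d}}
\newcommand\op{\mathrm{op}}

\begin{document}

\begin{frontmatter}

\title{Sharp Width and Depth Bounds for\\
Distributed Parameter Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we ask how many neurons and hidden layers are needed to discretize the Distributed Parameter neural Network (DiPaNet), which Prieur, Lazar and Robu relate to deep residual networks without a joint rate. Firstly, we derive width estimates that are uniform in the input and independent of the input and output dimensions. Secondly, we study two discretizations in depth that need no regularity of the weights. Then we show that a DiPaNet with Lipschitz activations and a kernel of $L^2$ norm $B$ is approximated by a residual network with $n$ neurons and $\ell$ layers within $O(n^{-1/2}+B^{\ell+1}/(\ell+1)!)$. The first term is optimal among all networks. The second is optimal, up to a factor $O(2^\ell)$, among discretization schemes whose coefficients do not depend on the activations. Accuracy $\varepsilon$ is thus reached with $O(\varepsilon^{-2})$ neurons and $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ layers, whereas the Euler scheme takes order $1/\varepsilon$ layers. Conversely, DiPaNets are exactly the deep limits of residual networks with bounded weight decay penalty. This yields the convergence of optimally trained networks as width and depth grow together.
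\end{abstract}

\begin{keyword}
Neural networks, Residual neural networks, Distributed parameter systems, Approximation rates, Picard iteration, Homogenization
\end{keyword}
\end{frontmatter}

\section{Introduction}
Residual connections \citep{he} made it practical to train neural networks (NNs) with hundreds of hidden layers. Continuum models, in which the neuron index, the layer index or both are real variables, are now a standard tool for analyzing such networks. To use these models one needs to know the width $n$ and the depth $\ell$ at which a finite NN reproduces them to a given accuracy $\varepsilon$.

For one hidden layer, integral representations appear in \citep{barron,leroux}. Sampling the integral gives an error of order $n^{-1/2}$, in mean square \citep{barron} and uniformly \citep{yukich}, also for inputs and outputs in Hilbert spaces \citep{sonoda}. Several integral layers were considered in \citep{ew}, and \citep{zchen} obtained the rate $\ell/\sqrt n$ in mean square over the inputs. A uniform compression result for dense NNs of fixed depth was derived from the weak regularity lemma in \citep{rjl}, where the lack of uniformity in the input is pointed out as the obstacle to sampling.

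A second line of work views residual NNs as Euler schemes for neural ODEs \citep{node}; see \citep{sander} for error bounds. Convergence of minimizers at fixed width was proved in \citep{thorpe}, with a penalty on the differences between consecutive layers. Without such regularity, oscillations across layers average out and act as additional width \citep{emw,chizat}. For the training dynamics, \citep{ding} proved a joint error of order $1/\ell+n^{-1/2}$ at fixed state dimension, $n$ being the number of units in a block. This was sharpened in \citep{chizat} and extended to growing state dimension in \citep{ccm}. In all these bounds the depth term decays no faster than $1/\ell$.

Integro-differential models with a continuum of neurons and of layers were studied in \citep{liu,markowich}. Prieur, Lazar and Robu \citep{plr} proposed such a model, the Distributed Parameter neural Network (DiPaNet), as a common representation of the above architectures. Their main result has two parts. Discretizing a DiPaNet gives a deep residual NN, and homogenizing deep residual NNs gives a DiPaNet. Both statements are qualitative. The first assumes uniformly continuous weights, and the second assumes consistency, bounded variation and equicontinuity of the sequence of networks. They mention dimensioning criteria as a potential application, and leave the convergence of trained networks as an open problem.

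In this paper we strengthen both parts, for Lipschitz activations and weights that are only square integrable. For the discretization we prove the uniform and dimension-free error bound
\begin{equation}\label{eq:intro}
O\Big(\frac1{\sqrt n}+\frac{B^{\ell+1}}{(\ell+1)!}\Big),
\end{equation}
where $B$ bounds the $L^2$ norm of the kernel (Theorem~\ref{th:main}). No network of any depth improves the first term. For schemes whose coefficients do not depend on the activations, the number of layers prescribed by \eqref{eq:intro} is asymptotically optimal, including the leading constant (Theorem~\ref{th:lower}). For the homogenization we show that a bound on the weight decay penalty is enough (Theorem~\ref{th:hom}). This answers the question on trained networks at the level of input/output maps (Corollary~\ref{cor:train}).

To obtain \eqref{eq:intro}, time is made part of the neuron label and each layer performs one Picard iteration. The underlying trade of sequential steps for parallel ones is classical for Runge--Kutta methods \citep{houwen}, and its limits are classically read off the linear test equation \citep{skeel}. Layers that emulate Picard iterations have been used for semilinear PDEs \citep{hjkn,furuya,schaeffer}, and level-dependent sample sizes are an idea of multilevel Picard methods \citep{ehjk}. What we add is a sampling analysis, uniform in the input, in which the factorial rate costs only a constant factor in the width, for rough weights and nonsmooth activations. In contrast with \citep{ding,chizat,ccm}, we do not study gradient descent.

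Section~\ref{sec:width} deals with the width and Section~\ref{sec:depth} with the depth. The main results are stated in Section~\ref{sec:main}, and Section~\ref{sec:concl} lists what remains open. The proofs of the theorems are gathered in the appendix.

\section{Continuous Width Neural Networks}\label{sec:width}
This section quantifies the links between finite and infinite width that were established in \citep[Section~2]{plr}, whose terminology we keep.

\subsection{DeepNet and DeepCNN}
We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the $L^2$ norm of a function, and $\|\cdot\|_\op$ for the operator norm. Inputs $X$ lie in $\RR^p$ and outputs $Y$ in $\RR^q$. The \emph{map} of a network is $F:X\mapsto Y$, and, for $r>0$,
\[
|F|_r=\sup_{\|X\|\le r}\|F(X)\| .
\]
Let $\Sigma$ be the set of $1$-Lipschitz functions $\sigma:\RR\to\RR$ with $\sigma(0)=0$. It is compact for locally uniform convergence. The \emph{dilations} of $\sigma$ are the functions $\sigma^{[c]}$, $c>0$, defined by
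\begin{equation}\label{eq:dil}
\sigma^{[c]}(cz)=c\,\sigma(z),\quad z\in\RR .
\end{equation}
We fix a nonempty closed set $\cS\subset\Sigma$ that is invariant under dilations, for instance $\cS=\{\mathrm{ReLU}\}$ or $\cS=\Sigma$. Unless stated otherwise, all scalar activations belong to $\cS$ and depend measurably on their labels, and all weight functions are square integrable.

A Deep neural Network (DeepNet) with $n$ neurons and $\ell$ hidden layers is
\begin{equation}\label{eq:net}
Z_0=LX,\quad Z_i=\sigma_i(W_iZ_{i-1}),\quad Y=PZ_\ell ,
\end{equation}
where $i=1,\dots,\ell$, $Z_i\in\RR^n$, and $\sigma_i$ applies a scalar activation to each component. In a Deep Continuous Neural Network (DeepCNN) the neurons are labeled by $\tau\in[0,1)$:
\begin{equation}\label{eq:cnn}
\begin{split}
\bZ_0(\tau)&=\bL(\tau)X,\qquad Y=\int_0^1\bP(\tau)\bZ_\ell(\tau)\dd\tau,\\
\bZ_i(\tau)&=\bsig_i\Big(\tau,\int_0^1\bW_i(\tau,s)\bZ_{i-1}(s)\dd s\Big).
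\end{split}
\end{equation}
Here $\|\bL\|_\op=\sup_{\|X\|\le1}\|\bL(\cdot)X\|\le\|\bL\|$. Assuming $\|\bL\|_\op\le1$ only amounts to rescaling $r$.

\begin{thm}\label{th:cnn}
Fix the depth $\ell$.
\newline
$\bullet$ ({\em Discretization.}) Let $F$ be the map of a DeepCNN with $\|\bL\|_\op\le1$. For each $n\ge1$ there is a random DeepNet with $n$ neurons such that $\|L\|_\op\le1$, $\EE\|W_i\|^2\le\|\bW_i\|^2$, $\EE\|P\|^2\le\|\bP\|^2$, and whose map $\hat F$ satisfies
\[
\EE\,|F-\hat F|_r\le\frac{4\ell r}{\sqrt n}\,\|\bP\|\prod_{i=1}^\ell\|\bW_i\| ,\quad\forall r>0 .
\]
$\bullet$ ({\em Homogenization.}) Fix $p,q$, and consider a sequence of DeepNets of arbitrary widths in which every matrix has norm at most $M$. A subsequence of their maps converges, uniformly on every ball, to the map of a DeepCNN whose weight functions have norm at most $M$.
\end{thm}

The first item is a uniform version of the mean square estimate of \citep{zchen}. The second does not use the consistency relations of \citep{plr}, under which the output is in fact the same for all $n$. A subsequence is needed because one may alternate between two networks. See Section~\ref{pf:cnn} for the proof.

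\subsection{DeepResNet and DeepResCNN}
A Deep Residual neural Network (DeepResNet) is
\begin{equation}\label{eq:res}
Z_0=LX,\quad Z_i=Z_{i-1}+\sigma_i(W_iZ_{i-1}),\quad Y=PZ_\ell .
\end{equation}
Its continuous counterpart, the DeepResCNN, is obtained by adding $\bZ_{i-1}(\tau)$ to the right-hand side of the second line of \eqref{eq:cnn}.

\begin{defn}
The \emph{energy} of the DeepResNet \eqref{eq:res} is
\[
\cE=\|L\|^2+\ell\sum_{i=1}^\ell\|W_i\|^2+\|P\|^2 .
\]
The energy of a DeepResCNN is given by the same formula with $\bL,\bW_i,\bP$.
\end{defn}
This is weight decay in the scaling of neural ODEs, where $W_i$ has size $1/\ell$; a cost of this type is studied in \citep{boix}. It does not compare neighboring layers or neurons.

\begin{thm}\label{th:res}
Let $F$ be the map of a DeepResCNN with energy $\cE\le M$. For all $n\ge1$ and $r>0$ there is a DeepResNet with $n$ neurons, the same depth and energy at most $\cE$, whose map satisfies $|F-\hat F|_r\le Cr/\sqrt n$. The constant $C$ depends only on $M$.
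\end{thm}
In particular $C$ does not depend on $\ell$, $p$ or $q$. The proof is in Section~\ref{pf:res}.

\section{Continuous Depth Neural Networks}\label{sec:depth}

\subsection{DeepResCNN and DiPaNet}
The DiPaNet of \citep{plr} is, for $\tau\in[0,1)$ and $t\in[0,1]$,
\begin{equation}\label{eq:dipa}
\begin{split}
\bZ(\tau,0)&=\bL(\tau)X,\qquad Y=\int_0^1\bP(\tau)\bZ(\tau,1)\dd\tau,\\
\partial_t\bZ(\tau,t)&=\bsig\Big(\tau,t,\int_0^1\bW(\tau,s,t)\bZ(s,t)\dd s\Big).
\end{split}
\end{equation}
We define its energy as $\cE=\|\bL\|^2+\|\bW\|^2+\|\bP\|^2$. The second line of \eqref{eq:dipa} is an equation $\dot\bZ=f(t,\bZ)$ in $L^2([0,1))$. Put
\[
b(t)=\|\bW(\cdot,\cdot,t)\|,\qquad\beta(t)=\int_0^tb(t')\dd t'\le\|\bW\| .
\]
Then $f(t,0)=0$ and $f(t,\cdot)$ is $b(t)$-Lipschitz. Hence there is a unique absolutely continuous solution, and $\bZ(t)$ is an $e^{\|\bW\|}$-Lipschitz function of $\bL X$.

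\begin{rem}
A horizon $T$ and a Lipschitz constant $\lambda$ are reduced to $1$ by rescaling time, multiplying $\bW$ by $\lambda T$ and replacing $\bsig(z)$ by $T\bsig(z/(\lambda T))$. If the activations do not vanish at $0$, let $u_0(\tau,t)$ be the argument of $\bsig$ along the solution for $X=0$. Then $F-F(0)$ is the map of the DiPaNet with activations $\bsig(\tau,t,u_0+z)-\bsig(\tau,t,u_0)$. So, up to an output bias, $\cS=\Sigma$ covers all DiPaNets of \citep{plr} with Lipschitz activations. The statements of that paper ask only for continuous activations, but continuity alone does not ensure uniqueness in \eqref{eq:dipa}, and their analysis of the Euler scheme uses a Lipschitz constant too.
\end{rem}

\begin{thm}\label{th:euler}
Let $\ell\ge1$ and $M>0$.
\newline
$\bullet$ ({\em Discretization.}) For each DiPaNet with energy at most $M$ there is a DeepResCNN with $\ell$ layers and the same energy such that the two maps satisfy $|F-\hat F|_r\le Cr/\ell$ for all $r>0$.
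\newline
$\bullet$ ({\em Homogenization.}) For each DeepResCNN or DeepResNet with $\ell$ layers and energy at most $M$ there is a DiPaNet with the same energy such that the same bound holds.
\newline
The constant $C$ depends only on $M$.
\end{thm}
Intuitively, regularity in $t$ is not needed because each neuron can be split into a continuum of neurons, one for each instant of a time step. This is an infinite width form of the randomized Euler method \citep{stengle}. The proof is in Section~\ref{pf:euler}.

\subsection{Picard iterates as hidden layers}
A layer does not have to stand for a time step. Let $\bZ^0(t)=\bL X$ and, for $i\ge1$,
\begin{equation}\label{eq:picard}
\begin{split}
V_i(\cdot,t)&=f(t,\bZ^{i-1}(t)),\\
\bZ^i(t)&=\bL X+\int_0^tV_i(\cdot,t')\dd t' .
\end{split}
\end{equation}
By induction, $\|\bZ^i(t)-\bZ^{i-1}(t)\|\le\|\bL X\|\beta(t)^i/i!$. Summing over $i$ gives the following standard estimates.

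\begin{lem}\label{lem:picard}
If $\|\bW\|\le B$ and $\|\bL X\|\le r$, then $\|\bZ^i(t)\|\le re^B$, $\|V_i\|\le rBe^B$ and
\[
\|\bZ(1)-\bZ^k(1)\|\le re^B\frac{B^{k+1}}{(k+1)!},\quad\forall k\ge0 .
\]
\end{lem}

Now regard $\omega=(\tau,t)\in[0,1)\times[0,1]$ as the label of a neuron, and set
\begin{equation}\label{eq:AK}
\begin{split}
A(\tau,t)&=\int_0^1\bW(\tau,s,t)\bL(s)\dd s,\\
K\big((\tau,t),(s,t')\big)&=\bW(\tau,s,t)\,1_{\{t'<t\}} .
\end{split}
\end{equation}
With $V_0=0$, the iteration \eqref{eq:picard} reads
\begin{equation}\label{eq:picardnet}
V_i(\omega)=\bsig\Big(\omega,A(\omega)X+\int K(\omega,\omega')V_{i-1}(\omega')\dd\omega'\Big).
\end{equation}
This is a DeepCNN in which every layer also receives the input. Treating it as in Theorem~\ref{th:cnn} would give a constant that grows with the depth. The causality of $K$ will remove this loss.

\section{The DiPaNet Representation at Finite Size}\label{sec:main}

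\subsection{From DiPaNet to DeepResNet}
For $B>0$, let $\cD_B$ be the class of DiPaNets, with arbitrary $p$ and $q$, such that
\[
\|\bL\|_\op\le1,\qquad\|\bW\|\le B,\qquad\|\bP\|\le1 .
\]
Every DiPaNet belongs to some $\cD_B$ after rescaling its input and output. Our main result is the following.

\begin{thm}\label{th:main}
Let $F$ be the map of a DiPaNet in $\cD_B$ and let $n,\ell\ge1$. There is a random DeepResNet \eqref{eq:res} with $n$ neurons and $\ell$ hidden layers whose map $\hat F$ satisfies, for all $r>0$,
\begin{equation}\label{eq:main}
\EE\,|F-\hat F|_r\le r\Big(\frac{C}{\sqrt n}+e^B\frac{B^{\ell+1}}{(\ell+1)!}\Big),
\end{equation}
where $C$ depends only on $B$. Moreover:
\newline
$\bullet$ its activations are dilations of the functions $\bsig(\tau,t,\cdot)$;
\newline
$\bullet$ $\|L\|_\op\le1$, $\EE\|P\|^2\le2$, and $\EE\|W_i\|^2\le2B^2$ for all $i$;
\newline
$\bullet$ each neuron is updated in at most one layer, so that $W_1,\dots,W_\ell$ have at most $n^2$ nonzero entries in total.
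\end{thm}

The proof is in Section~\ref{pf:main}. By Markov's inequality, for each $r$ some realization has error at most four times the right-hand side of \eqref{eq:main}, together with $\|P\|^2\le8$ and $\ell^{-1}\sum_i\|W_i\|^2\le8B^2$. The rate is therefore not due to large weights or to specially designed activations. For instance, a ReLU DiPaNet is discretized by a ReLU network.

To discuss optimality in depth we specify a class of discretization schemes.

\begin{defn}\label{def:blind}
A \emph{blind scheme} of size $(n,\ell)$ assigns to each triple $(\bL,\bW,\bP)$, without knowledge of $\bsig$, random matrices $L,W_1,\dots,W_\ell,P$ and, for each neuron in each layer, a random tuple $(\tau,t,c_1,c_2,c_3)$. Applied to a DiPaNet, it returns the network \eqref{eq:res} with these matrices and with the activations
\[
z\mapsto c_1\bsig(\tau,t,c_2z)+c_3z ,
\]
which need not lie in $\cS$. For $\cS=\Sigma$, we let $e_B(n,\ell)$ be the infimum over blind schemes of $\sup_{\cD_B}\EE\,|F-\hat F|_1$.
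\end{defn}

The discretization of \citep{plr} is blind. So are explicit Runge--Kutta and multistep methods with prescribed steps, combined with quadrature or Monte Carlo sampling in $\tau$, with one layer for each sequential stage. The construction of Theorem~\ref{th:main} is blind as well.

\begin{thm}\label{th:lower}
Let $B>0$ and $n,\ell\ge1$.
\newline
$\bullet$ Suppose that $\cS$ contains a nonlinear function. There is a DiPaNet in $\cD_B$, with $q=1$ and $p=O(n)$, such that
\[
|F-\hat F|_1\ge cB/\sqrt n
\]
for every network \eqref{eq:res} with $n$ neurons, whatever its depth, weights and activations. Here $c>0$ depends only on $\cS$.
\newline
$\bullet$ For blind schemes,
\[
e_B(n,\ell)\ge e^{-B}\frac{B^{\ell+1}}{2^\ell(\ell+1)!} .
\]
\end{thm}

See Section~\ref{pf:lower} for the proof. Theorems~\ref{th:main} and~\ref{th:lower} and Stirling's formula give a dimensioning rule.

\begin{cor}\label{cor:size}
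There are $c,C>0$, depending only on $B$, such that for all $n,\ell\ge1$,
\[
\begin{split}
e_B(n,\ell)&\ge c\Big(\frac1{\sqrt n}+\frac{(B/2)^{\ell+1}}{(\ell+1)!}\Big),\\
e_B(n,\ell)&\le C\Big(\frac1{\sqrt n}+\frac{B^{\ell+1}}{(\ell+1)!}\Big).
\end{split}
\]
As $\varepsilon\to0$, the least width and the least depth for which $e_B(n,\ell)\le\varepsilon$ is possible are
\[
n=\Theta(\varepsilon^{-2}),\qquad\ell=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},
\]
and a single scheme attains both.
\end{cor}

\begin{rem}
As soon as $\ell\ge(\frac12+\eta)\log n/\log\log n$ with a fixed $\eta>0$, the bound \eqref{eq:main} is $O(n^{-1/2})$. In this range it is optimal among all DeepResNets, whether or not they come from a blind scheme. For smaller depths we prove optimality only among blind schemes.
\end{rem}

\subsection{From DeepResNet to DiPaNet}
The networks of Theorem~\ref{th:main} have layers of bounded size on average, but their energy may grow with $\ell$. We now keep the energy fixed. Given $p$ and $q$, let $\cF(M)$ be the set of maps of DiPaNets with energy at most $M$. Let $\cF_{n,\ell}(M)$ be the corresponding set for DeepResNets with $n$ neurons and $\ell$ layers.

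\begin{thm}\label{th:hom}
Let $M>0$.
\newline
$\bullet$ Fix $p,q$, and consider a sequence of DeepResNets with arbitrary widths, depths tending to infinity and energies $\cE_m\le M$. A subsequence of their maps converges, uniformly on every ball, to the map of a DiPaNet with energy at most $\liminf_m\cE_m$.
\newline
$\bullet$ The Hausdorff distance between $\cF_{n,\ell}(M)$ and $\cF(M)$ for $|\cdot|_r$ is at most $Cr(n^{-1/2}+\ell^{-1})$.
\newline
$\bullet$ If $\mathrm{ReLU}\in\cS$, $n\ge2$ and $r=1$, the supremum of this distance over $p,q$ is at least $c(n^{-1/2}(\log n)^{-3}+\ell^{-1})$.
\newline
The constants $c,C>0$ depend only on $M$.
\end{thm}

Thus $\cF(M)$ is exactly the set of deep limits of DeepResNets with energy at most $M$. The weights need not converge and may oscillate across neurons and layers. Intuitively, the limit is found by labeling each neuron by the function of $(t,X)$ that it computes, and by turning oscillations in depth into additional neurons. The proof is in Section~\ref{pf:hom}. Figure~\ref{fig:links} summarizes the rates.

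\begin{figure}
\begin{center}
\begin{tabular}{|ccc|}
\hline
 & $\xrightarrow{\ 1/\ell\ }$ DeepResCNN $\xrightarrow{\ n^{-1/2}\ }$ & \\
{\bf DiPaNet} & & DeepResNet\\
 & $\xrightarrow{B^{\ell+1}/(\ell+1)!}$ \eqref{eq:picardnet} $\xrightarrow{\ n^{-1/2}\ }$ & \\
\hline
\end{tabular}
\caption{The two discretizations and their errors. The upper one does not increase the energy.}
\label{fig:links}
\end{center}
\end{figure}

\subsection{Trained networks}
Let $J\ge0$ be a functional on the continuous maps from the ball of radius $r$ in $\RR^p$ to $\RR^q$, Lipschitz on bounded sets for $|\cdot|_r$. An example is the square loss on bounded data. For $\lambda>0$, let $J_{n,\ell}$ be the infimum of $J(F)+\lambda\cE$ over DeepResNets of size $(n,\ell)$, and let $J_\infty$ be its infimum over DiPaNets.

\begin{cor}\label{cor:train}
The infimum $J_\infty$ is attained, and
\[
|J_{n,\ell}-J_\infty|\le C(n^{-1/2}+\ell^{-1}),
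\]
with $C$ independent of $n$ and $\ell$. Consider DeepResNets whose widths and depths tend to infinity at any relative speed, and whose costs are $J_{n,\ell}+o(1)$. Along a subsequence, their maps and their energies converge to those of an optimal DiPaNet.
\end{cor}

This is the extension of \citep{thorpe} to the joint limit that is asked for in \citep[Section~4.2]{plr}, with maps in place of parameters. The parameters themselves cannot converge in general, since permuting the neurons of a minimizer gives another minimizer. The proof is in Section~\ref{pf:train}.

\section{Conclusion}\label{sec:concl}
A DiPaNet can be discretized to accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ neurons and a sublogarithmic number of layers, whatever the regularity of its weights and the dimensions of its input and output. If the energy is not allowed to increase, order $1/\varepsilon$ layers are necessary and sufficient for ReLU networks. In the other direction, bounded energy suffices for homogenization.

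Several questions remain. We do not know whether the factorial lower bound holds for all networks with bounded layers, beyond blind schemes. Our lower bounds in width let $p$ grow with $n$, so faster rates are possible in principle for fixed $p$. Finally, the constants grow exponentially with $B$, as the Lipschitz constant of a DiPaNet can, and we have not optimized them.

\appendix
\section{Technical proofs}

\subsection{Intermediate results}
The DeepResCNN and the DiPaNet make sense when the labels range over a standard Borel space $\Lambda$ with a finite measure $\mu$. A DeepResNet is the case of the counting measure on $\{1,\dots,n\}$. The first lemma says that this gives no new maps.

\begin{lem}\label{lem:labels}
Consider a DeepResCNN or a DiPaNet on $(\Lambda,\mu)$. Let $\rho$ be a probability density for $\mu$ such that all weights into and out of $\{\rho=0\}$ vanish. On $(\{\rho>0\},\rho\mu)$, take the weights
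\[
\frac{\bL(\tau)}{\sqrt{\rho(\tau)}},\qquad\frac{\bW(\tau,s)}{\sqrt{\rho(\tau)\rho(s)}},\qquad\frac{\bP(\tau)}{\sqrt{\rho(\tau)}}
\]
at each time or layer, and dilate the activations of $\tau$ by $\rho(\tau)^{-1/2}$. The map, the norms of the weights and $\|\bL\|_\op$ are unchanged. There is also a network on $[0,1)$ with the same map and norms.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:labels}}
By \eqref{eq:dil}, the new state is $\bZ/\sqrt\rho$. The norms are unchanged by direct computation. A probability measure on a standard Borel space is the image of Lebesgue measure under a Borel map from $[0,1)$, and we compose the parameters with this map.
\end{proofof}

The second lemma is the usual uniform sampling estimate for one layer; compare \citep{yukich,sonoda}.

\begin{lem}\label{lem:sample}
Let $\tau_1,\dots,\tau_m$ be independent with law $\mu$. Let $w(\tau)$ take values in a separable Hilbert space, $\phi(\tau)$ in $\RR^d$, and $\bsig(\tau,\cdot)$ in $\Sigma$. For $\Phi(\tau,\xi)=\phi(\tau)\bsig(\tau,\langle w(\tau),\xi\rangle)$,
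\begin{multline*}
\EE\sup_{\|\xi\|\le R}\Big\|\frac1m\sum_{j=1}^m\Phi(\tau_j,\xi)-\int\Phi(\tau,\xi)\dd\mu\Big\|^2\\
\le\frac{16R^2}{m}\int\|\phi(\tau)\|^2\|w(\tau)\|^2\dd\mu ,
\end{multline*}
provided the last integral is finite.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:sample}}
Summing over coordinates, we may assume $d=1$. Let $\epsilon_j$ be independent uniform signs. By symmetrization \citep[Lemma~6.3]{lt}, the left-hand side is at most $4m^{-2}\EE\sup_\xi|\sum_j\epsilon_j\Phi(\tau_j,\xi)|^2$. Condition on the $\tau_j$ and put $v_j=\phi(\tau_j)w(\tau_j)$. Then $\Phi(\tau_j,\xi)=\psi_j(\langle v_j,\xi\rangle)$ for some $\psi_j\in\Sigma$. The contraction principle \citep[Theorem~4.12]{lt} states in particular that, for bounded $T\subset\RR^m$ and $\psi_j\in\Sigma$,
\[
\EE\sup_{x\in T}\Big|\sum_j\epsilon_j\psi_j(x_j)\Big|^2\le4\,\EE\sup_{x\in T}\Big|\sum_j\epsilon_jx_j\Big|^2 .
\]
In our case the right-hand side equals $4R^2\sum_j\|v_j\|^2$. It remains to average over the $\tau_j$.
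\end{proofof}

Next we sample several layers. On a probability space $(\Lambda,\mu)$, let $V_0=0$ and, for $i=1,\dots,k$,
\begin{equation}\label{eq:layers}
\begin{split}
U_i(\tau)&=A_i(\tau)X+\int K_i(\tau,s)V_{i-1}(s)\dd\mu(s),\\
V_i(\tau)&=\bsig_i(\tau,U_i(\tau)).
\end{split}
\end{equation}
Put $w_i(\tau)=(A_i(\tau),K_i(\tau,\cdot))\in\RR^p\times L^2(\mu)$. Let $R_i$ be such that, whenever $\|X\|\le r$, we have $U_i=\langle w_i(\cdot),\xi\rangle$ for some $\xi$ with $\|\xi\|\le R_i$. Let $\rho_i(\tau)=\|w_i(\tau)\|^2/\|w_i\|^2$, or $\rho_i=1$ if $w_i=0$.

Given $n_1,\dots,n_k\ge1$, draw independent labels $\tau_{ij}$, $j\le n_i$, with law $\rho_i\mu$, and put $c_{ij}=(n_i\rho_i(\tau_{ij}))^{-1/2}$. For $\phi\in L^2(\mu;\RR^d)$, let $[\phi]_i$ be the $d\times n_i$ matrix with columns $c_{ij}\phi(\tau_{ij})$. Starting from $\hat U_1=U_1$, define $z_i\in\RR^{n_i}$ and $\hat U_{i+1}$ by
\[
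\begin{split}
z_{ij}&=c_{ij}\bsig_i(\tau_{ij},\hat U_i(\tau_{ij})),\\
\hat U_{i+1}(\tau)&=A_{i+1}(\tau)X+[K_{i+1}(\tau,\cdot)]_i\,z_i .
\end{split}
\]
By \eqref{eq:dil}, these vectors are computed by the finite network
\begin{equation}\label{eq:finite}
z_i=\hat\sigma_i(\hat A_iX+\hat K_iz_{i-1}).
\end{equation}
Here $\hat A_i$ has rows $c_{ij}A_i(\tau_{ij})$, the term $\hat K_1z_0$ is absent, $\hat K_i$ has entries $c_{ij}c_{i-1,j'}K_i(\tau_{ij},\tau_{i-1,j'})$, and $\hat\sigma_i$ has components $\bsig_i(\tau_{ij},\cdot)^{[c_{ij}]}$. Finally let
\[
e_i(\tau)=\EE\sup_{\|X\|\le r}|\hat U_i(\tau)-U_i(\tau)|,\qquad\delta_i=\frac{4R_i\|w_i\|}{\sqrt{n_i}} .
\]

\begin{lem}\label{lem:layers}
We have $\EE\|\hat A_i\|^2\le\|A_i\|^2$, $\EE\|\hat K_i\|^2\le\|K_i\|^2$, $\EE\|[\phi]_i\|^2\le\|\phi\|^2$ and
\begin{multline}\label{eq:step}
\EE\sup_{\|X\|\le r}\Big\|[\phi]_iz_i-\int\phi V_i\dd\mu\Big\|\\
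\le\int\|\phi(s)\|e_i(s)\dd\mu(s)+\delta_i\|\phi\| .
\end{multline}
Also $e_1=0$, and for $\phi=K_{i+1}(\tau,\cdot)$ the left-hand side of \eqref{eq:step} equals $e_{i+1}(\tau)$.
\end{lem}
\begin{proofof}{Lemma~\ref{lem:layers}}
For any $h\ge0$,
\begin{equation}\label{eq:unbiased}
\EE\sum_jc_{ij}^2h(\tau_{ij})=\int_{\{\rho_i>0\}}h\dd\mu\le\int h\dd\mu .
\end{equation}
This gives the three norm bounds. Replacing $\hat U_i$ by $U_i$ in $[\phi]_iz_i$ changes it by at most
\[
\sum_jc_{ij}^2\|\phi(\tau_{ij})\|\sup_X|\hat U_i(\tau_{ij})-U_i(\tau_{ij})| .
\]
The function $\hat U_i$ depends only on the labels of earlier layers. So \eqref{eq:unbiased} bounds the expectation of this sum by the first term on the right of \eqref{eq:step}. What remains is the empirical mean of $\phi V_i/\rho_i$, whose expectation is $\int\phi V_i\dd\mu$ because $V_i=0$ on $\{\rho_i=0\}$. Lemma~\ref{lem:sample}, applied to $\rho_i\mu$ and $\phi/\rho_i$, bounds its expected uniform deviation by $\delta_i\|\phi\|$. The last assertions hold by definition.
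\end{proofof}

The last lemma recovers a kernel from a limit of functions. Fix $p$ and $\kappa>0$. Let $\cU$ be the set of $\kappa$-Lipschitz functions on $\RR^p$ that vanish at $0$. Let $\cK$ be the set of $\zeta:[0,1]\times\RR^p\to\RR$ such that $\zeta(t,\cdot)\in\cU$ and
\[
|\zeta(t,X)-\zeta(t',X)|\le\kappa\|X\|\,|t-t'|^{1/2}.
\]
Both sets are compact and metrizable for locally uniform convergence. Given a probability measure $\nu$ on $\cK$, call $(t,u)\in[0,1]\times\cU$ \emph{admissible for $\nu$} if, for all finite families $a_j\in\RR$, $X_j\in\RR^p$,
\begin{equation}\label{eq:adm}
\Big|\sum_ja_ju(X_j)\Big|^2\le\int\Big|\sum_ja_j\zeta(t,X_j)\Big|^2\dd\nu(\zeta).
\end{equation}
This is the usual description of the unit ball of a reproducing kernel Hilbert space. Describing a layer by the law of the functions computed by its neurons, and by the associated kernel, follows \citep{zchen}.

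\begin{lem}\label{lem:adm}
(a) Let $\nu_m\to\nu$ weakly and $(t_m,u_m)\to(t,u)$ in law. If $(t_m,u_m)$ is almost surely admissible for $\nu_m$, then $(t,u)$ is almost surely admissible for $\nu$.

(b) Let $\alpha\mapsto\zeta_\alpha$ be a Borel map on $[0,1)$ with law $\nu$. There is a Borel function $w(t,u,\alpha)$ such that, for every admissible $(t,u)$, we have $\|w(t,u,\cdot)\|\le1$ and
\begin{equation}\label{eq:repr}
u(X)=\int_0^1w(t,u,\alpha)\zeta_\alpha(t,X)\dd\alpha,\quad\forall X\in\RR^p .
\end{equation}
\end{lem}
\begin{proofof}{Lemma~\ref{lem:adm}}
(a) Fix a family $(a_j,X_j)$, and let $h_m(t)$ and $h(t)$ be the right-hand sides of \eqref{eq:adm} for $\nu_m$ and $\nu$. The $h_m$ are equicontinuous, so $h_m\to h$ uniformly. Therefore $\EE(|\sum_ja_ju(X_j)|^2-h(t))_+=0$. Apply this to all rational families and use continuity.

(b) By \eqref{eq:adm}, the rule $\sum_ja_j\zeta_\cdot(t,X_j)\mapsto\sum_ja_ju(X_j)$ defines a linear form of norm at most $1$ on a subspace of $L^2([0,1))$. The Riesz theorem gives some $w$ in the unit ball that satisfies \eqref{eq:repr}. With the weak topology this ball is compact and metrizable, and the map
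\[
(t,w)\mapsto\Big(t,\int_0^1w(\alpha)\zeta_\alpha(t,\cdot)\dd\alpha\Big)\in[0,1]\times\cU
\]
is continuous. A continuous map between compact metric spaces has a Borel right inverse on its image \citep{fm}. Finally, the weak and norm Borel sets of $L^2([0,1))$ coincide, and a Borel map into $L^2$ has a jointly Borel representative.
\end{proofof}

\subsection{Proof of Theorem \ref{th:cnn}}\label{pf:cnn}
\begin{proofof}{Theorem~\ref{th:cnn}}
$\bullet$ The DeepCNN has the form \eqref{eq:layers}, with $A_1(\tau)=\int\bW_1(\tau,s)\bL(s)\dd s$, $K_1=0$, and $A_i=0$, $K_i=\bW_i$ for $i\ge2$. We have $\|w_i\|\le\|\bW_i\|$ and may take $R_i=r\prod_{j<i}\|\bW_j\|$. Choose $n_i=n$. By Lemma~\ref{lem:layers} and the Cauchy--Schwarz inequality, $\|e_{i+1}\|\le\|\bW_{i+1}\|(\|e_i\|+\delta_i)$. By induction,
\[
\|e_i\|+\delta_i\le4irn^{-1/2}\prod_{j\le i}\|\bW_j\| .
\]
Now \eqref{eq:step} with $\phi=\bP$ gives the error bound for the output $[\bP]_\ell z_\ell$. To obtain the form \eqref{eq:net}, let the rows of $L$ be an orthonormal basis of the row space of $\hat A_1$, completed by zero rows. Take $W_1=\hat A_1L^\top$, $W_i=\hat K_i$ for $i\ge2$, and $P=[\bP]_\ell$.

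$\bullet$ Dividing all matrices by $M$ and dilating the activations, we may assume $M=1$. We use Lemma~\ref{lem:adm} with $\kappa=1$ and functions that do not depend on $t$. Consider one network of the sequence. If row $j$ of $W_i$ has norm $g_j>0$, component $j$ of $Z_i$ equals $g_j\psi_j(u_j(X))$, where $\psi_j\in\cS$ and $u_j\in\cU$ is component $j$ of $W_iZ_{i-1}/g_j$. Let $\pi_i$ be the probability measure on $\cS\times\cU$ with mass $g_j^2$ at $(\psi_j,u_j)$ and the remaining mass at a point with $u=0$. Let $\nu_i$ be the law of $\psi\circ u$ under $\pi_i$. Define $\nu_0$ in the same way from the normalized rows of $L$; it is carried by linear functions.

The right-hand side of \eqref{eq:adm} for $\nu_i$ equals $\|\sum_ja_jZ_i(X_j)\|^2$. By the Cauchy--Schwarz inequality, $u$ is $\pi_i$-almost surely admissible for $\nu_{i-1}$. Likewise, coordinate $k$ of the output is $\gamma_kv_k$, with $v_k\in\cU$ admissible for $\nu_\ell$ and $\sum_k\gamma_k^2\le1$. Along a subsequence, $\nu_0$ and all $\pi_i$, $\gamma_k$, $v_k$ converge. By Lemma~\ref{lem:adm}(a), the limits have the same properties. Realize the limit of $\nu_0$ as the law of $\tau\mapsto\bL(\tau)$, and that of $\pi_i$ as the law of $\tau\mapsto(\bsig_i(\tau,\cdot),u_{i,\tau})$. Lemma~\ref{lem:adm}(b) gives rows $\bW_i(\tau,\cdot)$ of norm at most $1$ that produce $u_{i,\tau}$ from layer $i-1$. It also gives $\bP$, with $\|\bP\|\le1$, that produces the limit output.
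\end{proofof}

\subsection{Proof of Theorem \ref{th:res}}\label{pf:res}
\begin{proofof}{Theorem~\ref{th:res}}
We may assume $\cE>0$. Constants $C$ depend only on $M$, and suprema are over $\|X\|\le r$. Put $S^2=2\cE$ and
\[
G(\tau)=\|\bL(\tau)\|^2+\|\bP(\tau)\|^2,\quad H(\tau,s)=\ell\sum_i\bW_i(\tau,s)^2 .
\]
Apply Lemma~\ref{lem:labels} with $\rho(\tau)$ proportional to $G(\tau)+\int(H(\tau,s)+H(s,\tau))\dd s$. We may then assume that the labels carry a probability measure $\mu$ and that, for all $\tau$,
\begin{equation}\label{eq:normal}
G(\tau)+\int\big(H(\tau,s)+H(s,\tau)\big)\dd\mu(s)\le S^2 .
\end{equation}

{\em Step 1: sampling a hidden state.} Since $\sum_i\|\bW_i\|\le\sqrt M$, we have $\|\bZ_i\|\le Cr$. Moreover,
\[
\bZ_i(s)=\bL(s)X+\sum_{k\le i}\bsig_k\big(s,\langle\bW_k(s,\cdot),\bZ_{k-1}\rangle\big).
\]
Let $\phi\in L^2(\mu;\RR^d)$. By the Cauchy--Schwarz inequality and \eqref{eq:normal},
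\[
\sum_{k=1}^\ell\Big(\int\|\phi(s)\|^2\|\bW_k(s,\cdot)\|^2\dd\mu(s)\Big)^{1/2}\le S\|\phi\| ,
\]
and $\|\bL(s)\|\le S$. Apply Lemma~\ref{lem:sample} to each term of $\bZ_i$ and use Minkowski's inequality. For $m$ independent labels this gives
\begin{equation}\label{eq:state}
\EE\sup_X\Big\|\frac1m\sum_{k=1}^m(\phi\bZ_i)(\tau_k)-\int\phi\bZ_i\dd\mu\Big\|^2\le\frac{Cr^2\|\phi\|^2}{m}.
\end{equation}

{\em Step 2: the network and its energy.} Let $\bW_i'$ and $H'$ be the products of $\bW_i$ and $H$ with the indicator of $\{H\le nS^2\}$. Let $\gamma=(1+14/\sqrt n)^{-1/2}$, so that $1-\gamma\le7/\sqrt n$. Draw independent $\tau_1,\dots,\tau_n$ with law $\mu$. Let $L$ have rows $\gamma\bL(\tau_j)/\sqrt n$ and let $P$ have columns $\gamma\bP(\tau_j)/\sqrt n$. Let $W_i$ have zero diagonal and off-diagonal entries $\gamma\bW_i'(\tau_j,\tau_k)/n$. The components of $\sigma_i$ are $\bsig_i(\tau_j,\cdot)^{[1/\sqrt n]}$. The energy of this DeepResNet is $\gamma^2(N_1+N_2)$, where
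\[
N_1=\frac1n\sum_jG(\tau_j),\qquad N_2=\frac1{n^2}\sum_{j\ne k}H'(\tau_j,\tau_k).
\]
We have $\EE(N_1+N_2)\le\cE$ and $\operatorname{Var}N_1\le S^4/n$. In $N_2$, terms with disjoint indices are independent. At most $4n^3$ pairs of terms share exactly one index, and each such product has expectation at most $S^4$ by \eqref{eq:normal}. At most $2n^2$ pairs share both indices, and each such product has expectation at most $nS^4$ by the truncation. Hence $\operatorname{Var}N_2\le6S^4/n$, and the standard deviation of $N_1+N_2$ is at most $7\cE/\sqrt n$. By Chebyshev's inequality, the energy is at most $\cE$ with probability at least $3/4$.

{\em Step 3: the error.} The vectors $y_i=(\bZ_i(\tau_j)/\sqrt n)_{j\le n}$ satisfy
\[
y_i=y_{i-1}+\sigma_i(W_iy_{i-1}+d_i),
\]
where, with $\phi=\bW_i(\tau_j,\cdot)$ and $\phi'=\bW_i'(\tau_j,\cdot)$,
\[
\begin{split}
\sqrt n\,d_{ij}={}&\int(\phi-\phi')\bZ_{i-1}\dd\mu\\
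&+\Big(1-\gamma\frac{n-1}n\Big)\int\phi'\bZ_{i-1}\dd\mu\\
&+\frac\gamma n\sum_{k\ne j}\Big(\int\phi'\bZ_{i-1}\dd\mu-(\phi'\bZ_{i-1})(\tau_k)\Big).
\end{split}
\]
The formula of Step 1 and \eqref{eq:normal} give $|\bZ_{i-1}(s)|\le Cr$ for all $s$. Also by \eqref{eq:normal}, $\phi-\phi'$ vanishes outside a set of measure at most $1/n$. So the first term is at most $Cr\|\phi\|/\sqrt n$ in absolute value. The second obeys the same bound, as its prefactor is at most $8/\sqrt n$. The third is controlled by \eqref{eq:state}, conditionally on $\tau_j$. Summing over $j$,
\[
\EE\sup_X\|d_i\|^2\le Cr^2\|\bW_i\|^2/n .
\]
In addition, $\|y_0-LX\|\le7Sr/\sqrt n$. The bound on $1-\gamma$ and \eqref{eq:state} with $\phi=\bP$ give $\EE\sup_X\|F(X)-Py_\ell\|\le Cr/\sqrt n$. Therefore
\[
\Delta=\sup_X\Big(\|y_0-LX\|+\sum_i\|d_i\|+\|F(X)-Py_\ell\|\Big)
\]
has expectation at most $Cr/\sqrt n$. By Markov's inequality, some realization has energy at most $\cE$ and $\Delta\le4Cr/\sqrt n$. Its states $Z_i$ satisfy
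\[
\|Z_i-y_i\|\le(1+\|W_i\|)\|Z_{i-1}-y_{i-1}\|+\|d_i\| ,
\]
with $\sum_i\|W_i\|\le\sqrt M$ and $\|P\|\le\sqrt M$. Thus $|F-\hat F|_r\le(1+\sqrt Me^{\sqrt M})\Delta$.
\end{proofof}

\subsection{Proof of Theorem \ref{th:euler}}\label{pf:euler}
\begin{proofof}{Theorem~\ref{th:euler}}
Let $h=1/\ell$, $t_i=ih$ and $I_i=[t_{i-1},t_i)$. Given a DiPaNet, put $B=\|\bW\|$, $\beta_i=\int_{I_i}b(t)\dd t$ and
\begin{equation}\label{eq:avg}
\bar\bZ_0=\bL X,\qquad\bar\bZ_i=\bar\bZ_{i-1}+\int_{I_i}f(t,\bar\bZ_{i-1})\dd t .
\end{equation}
For $t\in I_i$ we have $\|\bZ(t)-\bZ(t_{i-1})\|\le\beta_ie^B\|\bL X\|$. So $a_i=\|\bZ(t_i)-\bar\bZ_i\|$ satisfies
\[
a_i\le(1+\beta_i)a_{i-1}+\beta_i^2e^B\|\bL X\| .
\]
Since $\sum_i\beta_i\le B$ and $\sum_i\beta_i^2\le B^2/\ell$, we get $a_\ell\le B^2e^{2B}\|\bL X\|/\ell$. It now suffices to identify, in both items, the discrete output with $\int\bP\bar\bZ_\ell$.

$\bullet$ Use labels $(\tau,\theta)\in[0,1)^2$, with $\bL$ and $\bP$ independent of $\theta$, and
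\[
\begin{split}
\bW_i\big((\tau,\theta),(s,\theta')\big)&=h\bW(\tau,s,t_{i-1}+\theta h),\\
\bsig_i\big((\tau,\theta),\cdot\big)&=\bsig(\tau,t_{i-1}+\theta h,\cdot)^{[h]} .
\end{split}
\]
Then $\ell\sum_i\|\bW_i\|^2=\|\bW\|^2$, and the averages over $\theta$ of the hidden states satisfy \eqref{eq:avg}. Lemma~\ref{lem:labels} brings the labels back to $[0,1)$.

$\bullet$ By Lemma~\ref{lem:labels}, a DeepResNet is a DeepResCNN. For $t\in I_i$, set $\bW(\cdot,\cdot,t)=\ell\bW_i$ and $\bsig(\tau,t,\cdot)=\bsig_i(\tau,\cdot)^{[\ell]}$. The energies agree, and \eqref{eq:avg} is the recursion of the given network.
\end{proofof}

\subsection{Proof of Theorem \ref{th:main}}\label{pf:main}
\begin{proofof}{Theorem~\ref{th:main}}
Since $|F|_r\le re^B$, the zero network works for $n<6$. Otherwise let
\[
m=\lfloor n/3\rfloor\ge n/4,\qquad k=\min\{\ell,\lfloor\log_2m\rfloor\}\ge1 .
\]

{\em Step 1: truncation.} Let $D=\int\bP(\tau)\bL(\tau)\dd\tau\in\RR^{q\times p}$, so that $\|D\|\le\|\bP\|\|\bL\|_\op\le1$. Regard $\bP$ as a function of $\omega=(\tau,t)$. The output of the $k$-th Picard iterate is
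\[
F_k(X)=DX+\int\bP(\omega)V_k(\omega)\dd\omega .
\]
By Lemma~\ref{lem:picard}, $|F-F_k|_r\le re^BB^{k+1}/(k+1)!$. If $k<\ell$, then $2^{k+1}>m$ and
\[
\frac{B^{k+1}}{(k+1)!}\le2^{-(k+1)/2}e^{\sqrt2B}\le\frac{e^{\sqrt2B}}{\sqrt m}.
\]
In both cases $|F-F_k|_r$ is bounded as in \eqref{eq:main}. Let $D_m$ be obtained from $D$ by keeping its $m$ largest singular values. Then $\|D_m\|\le1$ and $\|D-D_m\|_\op\le m^{-1/2}$.

{\em Step 2: sampling.} Equation \eqref{eq:picardnet} has the form \eqref{eq:layers}, with $A_i=A$ and $K_i=K$ given by \eqref{eq:AK}. For $\omega=(\tau,t)$, both $\|A(\omega)\|$ and $\|K(\omega,\cdot)\|$ are at most $\|\bW(\tau,\cdot,t)\|$. Hence $\|A\|,\|K\|\le B$ and $\|w_i\|\le\sqrt2B$. With $\xi=(X,V_{i-1})$, Lemma~\ref{lem:picard} allows $R_i=R:=r(1+Be^B)$. We give fewer neurons to the early layers:
\[
n_{k-j}=\lfloor m2^{-j-1}\rfloor,\qquad j=0,\dots,k-1 .
\]
As $2^k\le m$, we have $n_{k-j}\ge\max\{1,m2^{-j-2}\}$. Thus $\sum_in_i\le m$ and
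\begin{equation}\label{eq:delta}
\delta_{k-j}\le12BR\,2^{j/2}m^{-1/2}.
\end{equation}

{\em Step 3: propagation of the sampling errors.} Put
\[
\eta_i(t)=\delta_i+\int_0^t\|e_i(\cdot,t')\|\dd t' .
\]
Apply \eqref{eq:step} with $\phi=K((\tau,t),\cdot)$, which vanishes at times $t'\ge t$. The Cauchy--Schwarz inequality in the variable $s$ alone gives
\[
e_{i+1}(\tau,t)\le\|\bW(\tau,\cdot,t)\|\,\eta_i(t).
\]
Taking the $L^2$ norm in $\tau$ and integrating in time,
\[
\eta_1=\delta_1,\qquad\eta_{i+1}(t)\le\delta_{i+1}+\int_0^tb(t')\eta_i(t')\dd t' .
\]
By induction, $\eta_i(t)\le\sum_{j=0}^{i-1}\delta_{i-j}\beta(t)^j/j!$. An error made $j$ layers before the last one is thus damped by $B^j/j!$, which outweighs the factor $2^{j/2}$ in \eqref{eq:delta}. Using \eqref{eq:step} with $\phi=\bP$, we conclude that
\[
\EE\sup_{\|X\|\le r}\Big\|[\bP]_kz_k-\int\bP V_k\dd\omega\Big\|\le\eta_k(1)\le\frac{12BRe^{\sqrt2B}}{\sqrt m}.
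\]
Together with Step 1, this proves \eqref{eq:main} for
\[
\hat F(X)=D_mX+[\bP]_kz_k .
\]

{\em Step 4: realization as a DeepResNet.} The rows of $D_m,\hat A_1,\dots,\hat A_k$ span a space of dimension at most $2m$. Let the rows of $Q$ be an orthonormal basis of it, so that $D_m=D_mQ^\top Q$ and $\hat A_i=\hat A_iQ^\top Q$. Split the hidden state into a block $0$ with as many neurons as $Q$ has rows, and blocks $1,\dots,k$ with $n_1,\dots,n_k$ neurons. This uses at most $3m\le n$ neurons, and the others stay at zero.

Let $L$ write $QX$ in block $0$ and zero elsewhere. For $i\le k$, let $W_i$ have nonzero rows only in block $i$. These rows apply $\hat A_iQ^\top$ to block $0$ and, if $i\ge2$, $\hat K_i$ to block $i-1$, and their activations are $\hat\sigma_i$. Let $W_i=0$ for $i>k$. A neuron with a zero row is left unchanged, whichever dilation of $\bsig$ it is given. By \eqref{eq:finite}, block $i$ holds $0$ before layer $i$ and $z_i$ afterwards. Let $P$ apply $D_mQ^\top$ to block $0$ and $[\bP]_k$ to block $k$. The output is $\hat F(X)$, and the norm bounds follow from Lemma~\ref{lem:layers}.

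The densities $\rho_i$, the matrices and the dilation factors depend neither on $r$ nor on $\bsig$. In particular the scheme is blind.
\end{proofof}

\subsection{Proof of Theorem \ref{th:lower}}\label{pf:lower}
We first note that any map
\begin{equation}\label{eq:shallow}
X\mapsto P_0\,\sigma(W_0L_0X),
\end{equation}
with finite matrices and activations in $\cS$, is the map of a DiPaNet whose weights have the same norms as $L_0,W_0,P_0$. Indeed, let one finite set of neurons hold $L_0X$ and have zero rows. Let a second set start from $0$ and read the first through $W_0$, so that it holds $t\sigma(W_0L_0X)$ at time $t$. Then apply Lemma~\ref{lem:labels}.

\begin{proofof}{Theorem~\ref{th:lower}}
$\bullet$ Let $\sigma\in\cS$ be nonlinear. There are $a,a'>0$ with $\sigma(a)/a\ne\sigma(-a')/(-a')$, and after a dilation we may assume $a,a'\le1$. Let $\xi$ be the centered random variable with values in $\{a,-a'\}$. Then $\theta=|\EE\sigma(\xi)|>0$. Take $p=\lceil4n/\theta^2\rceil$ and
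\[
F(X)=Bp^{-3/2}\sum_{j=1}^p\sigma(\sqrt p\,X_j).
\]
This is \eqref{eq:shallow} with $L_0=I$, $W_0=BI/\sqrt p$, $P_0=(1,\dots,1)/\sqrt p$ and activation $\sigma^{[B/p]}$. So $F$ comes from $\cD_B$, and it is $B/\sqrt p$-Lipschitz.

Let $X=(\xi_1,\dots,\xi_p)/\sqrt p$, with independent copies $\xi_j$ of $\xi$. Then $\|X\|\le1$ and $|\EE F(X)|=B\theta/\sqrt p$. Given a network with $n$ neurons, let $X'$ be the orthogonal projection of $X$ on the kernel of its matrix $L$. This kernel has codimension at most $n$, so $\EE\|X-X'\|^2\le n/p\le\theta^2/4$. Hence $|F(X')|\ge B\theta/(2\sqrt p)$ for some realization. Since $F(0)=0$ and $\hat F(X')=\hat F(0)$, we get $|F-\hat F|_1\ge B\theta/(4\sqrt p)$.

$\bullet$ Take $p=q=1$, $\bL=\bP=1$, $\bW=B$ and $\bsig(\tau,t,z)=\lambda z$ with $|\lambda|\le1$. Then $F(1)=e^{\lambda B}$. A blind scheme makes the same random choices for all $\lambda$, and each layer multiplies the state by a matrix that is affine in $\lambda$. So $\hat F(1)=g(\lambda)$ for a random polynomial $g$ of degree at most $\ell$.

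Let $h\mapsto\sum_ja_jh(\lambda_j)$ be the divided difference at the points $\lambda_j=\cos(j\pi/(\ell+1))$, $j=0,\dots,\ell+1$. The sign of $a_j$ is $(-1)^j$. The Chebyshev polynomial of degree $\ell+1$ equals $(-1)^j$ at $\lambda_j$ and has leading coefficient $2^\ell$, so $\sum_j|a_j|=2^\ell$. The divided difference of $g$ is zero. By the mean value theorem for divided differences,
\[
\sum_j|a_j|\,|e^{\lambda_jB}-g(\lambda_j)|\ge\sum_ja_je^{\lambda_jB}\ge\frac{e^{-B}B^{\ell+1}}{(\ell+1)!}.
\]
Take expectations and choose the $\lambda_j$ with the largest expected error.
\end{proofof}

\subsection{Proof of Theorem \ref{th:hom}}\label{pf:hom}
\begin{proofof}{Theorem~\ref{th:hom}}
$\bullet$ By Theorem~\ref{th:euler}, we may replace the DeepResNets by DiPaNets with the same energies $\cE_m$. Call their maps $F_m$. Passing to a subsequence, assume that $\cE_m$ converges to its lower limit.

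{\em Step 1: encoding a DiPaNet by a measure.} Fix $m$. Apply Lemma~\ref{lem:labels} with $\rho(\tau)$ proportional to $1+\|\bL(\tau)\|^2+\|\bW(\tau,\cdot,\cdot)\|^2$. The labels now carry a probability measure $\mu_m$, and $g(\tau,t)=\|\bW(\tau,\cdot,t)\|$ satisfies
\[
\|\bL(\tau)\|^2+\int_0^1g(\tau,t)^2\dd t\le1+M,\quad\forall\tau .
\]
Writing $\bZ(t,X)$ for the state, define
\[
\begin{split}
u_{\tau,t}(X)&=\langle\bW(\tau,\cdot,t),\bZ(t,X)\rangle/g(\tau,t),\\
\psi_{\tau,t}&=\bsig(\tau,t,\cdot)^{[1/g(\tau,t)]},\\
\zeta_\tau(t_0,X)&=\bL(\tau)X+\int_0^{t_0}g(\tau,t)\,\psi_{\tau,t}(u_{\tau,t}(X))\dd t .
\end{split}
\]
Where $g=0$, take $u=0$ and a fixed $\psi\in\cS$. Then $\tau\mapsto\zeta_\tau(t,X)$ represents $\bZ(t,X)$. As $\bZ(t,\cdot)$ is $\sqrt Me^{\sqrt M}$-Lipschitz, we have $u_{\tau,t}\in\cU$ and $\zeta_\tau\in\cK$ for a constant $\kappa$ that depends only on $M$.

Let $\pi_m$ be the law of $(\zeta_\tau,t,g,\psi,u,\bP(\tau))$ under $\mu_m\otimes\mathrm{d}t$, and denote the coordinates by $(\zeta,t,g,\psi,u,v)$. This law has the following properties.
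\begin{itemize}
\item[(i)] The variable $t$ is uniform and independent of $\zeta$, and $\zeta(0,\cdot)$ is linear.
\item[(ii)] The pair $(t,u)$ is almost surely admissible for the law of $\zeta$, by the Cauchy--Schwarz inequality.
\item[(iii)] For all $t_0$, $X$ and continuous $\chi:\cK\to\RR$,
\begin{multline*}
\EE\big[\chi(\zeta)\big(\zeta(t_0,X)-\zeta(0,X)\big)\big]\\
=\EE\big[\chi(\zeta)\,1_{\{t\le t_0\}}\,g\,\psi(u(X))\big].
\end{multline*}
\end{itemize}
Moreover, identifying $\zeta(0,\cdot)$ with a row vector,
\begin{equation}\label{eq:FE}
\begin{split}
F_m(X)&=\EE[v\,\zeta(1,X)],\\
\cE_m&=\EE\big[\|\zeta(0,\cdot)\|^2+g^2+\|v\|^2\big].
\end{split}
\end{equation}

{\em Step 2: passing to the limit.} The variables $g$ and $v$ are bounded in $L^2$, and the others lie in compact sets. So a subsequence of $\pi_m$ converges weakly to some $\pi$. Property (i) holds for $\pi$, and so does (ii) by Lemma~\ref{lem:adm}(a). Property (iii) holds for $\pi$ because $g$ is uniformly integrable and $\{t=t_0\}$ is a null set. As $v$ is uniformly integrable, $F_m(X)$ converges to $F(X):=\EE_\pi[v\,\zeta(1,X)]$. The convergence is uniform on balls, since the $F_m$ have a common Lipschitz constant. By lower semicontinuity, the second expectation in \eqref{eq:FE}, taken under $\pi$, is at most $\lim\cE_m$.

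{\em Step 3: decoding $\pi$.} Choose a Borel map $\alpha\mapsto\zeta_\alpha$ on $[0,1)$ with the law of $\zeta$ under $\pi$. A conditional law on a standard Borel space is the law of a Borel function of the conditioning variables and of an independent uniform variable \citep[Lemma~3.22 and Theorem~6.3]{kallenberg}. Hence there are Borel functions $g,\psi,u,v$ of $(\zeta_\alpha,t,\theta)$ such that $(\zeta_\alpha,t,g,\psi,u,v)$ has law $\pi$ when $\alpha,t,\theta$ are independent and uniform. With $w$ from Lemma~\ref{lem:adm}(b), define a DiPaNet with labels $(\alpha,\theta)\in[0,1)^2$ by
\[
\begin{split}
\bL(\alpha,\theta)&=\zeta_\alpha(0,\cdot),\\
\bP(\alpha,\theta)&=\int_0^1\!\!\int_0^1v(\zeta_\alpha,t,\theta')\dd t\dd\theta',\\
\bW\big((\alpha,\theta),(\alpha',\theta'),t\big)&=g\,w(t,u,\alpha'),\\
\bsig\big((\alpha,\theta),t,\cdot\big)&=\psi^{[g]} .
\end{split}
\]
Here $g,\psi,u$ are evaluated at $(\zeta_\alpha,t,\theta)$, and $\psi^{[0]}$ means $\psi$. By (ii), Jensen's inequality and Step 2, its energy is at most $\lim\cE_m$. We claim that its state is
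\[
\bZ((\alpha,\theta),t_0)=\zeta_\alpha(0,X)+\int_0^{t_0}g\,\psi(u(X))\dd t .
\]
The average of this expression over $\theta$ is a function of $\zeta_\alpha$. By (iii), it equals $\zeta_\alpha(t_0,X)$ for almost every $\alpha$. Since $\bW$ does not depend on $\theta'$, \eqref{eq:repr} shows that the argument of $\bsig$ in \eqref{eq:dipa} is $g\,u(X)$ almost everywhere. As $\psi^{[g]}(g\,u(X))=g\,\psi(u(X))$, the claim follows by uniqueness. The output is therefore $\EE_\pi[v\,\zeta(1,X)]=F(X)$. Lemma~\ref{lem:labels} completes the proof of the first item.

$\bullet$ Each element of $\cF(M)$ is within $Cr(n^{-1/2}+\ell^{-1})$ of $\cF_{n,\ell}(M)$, by the first item of Theorem~\ref{th:euler} followed by Theorem~\ref{th:res}. Each element of $\cF_{n,\ell}(M)$ is within $Cr/\ell$ of $\cF(M)$, by the second item of Theorem~\ref{th:euler}.

$\bullet$ It suffices to obtain each of the two terms for some $p,q$.

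{\em The depth term.} Let $p=q=1$, and let $h^*$ be the maximum of $h(x)=\frac12(M-x^2)e^x$ on $[0,\sqrt M]$. The ReLU DiPaNet with $\bW=x$ and $\bL=\bP=((M-x^2)/2)^{1/2}$ has energy $M$ and $F(1)=h(x)$. So the value $h^*$ is attained in $\cF(M)$. For a DeepResNet with energy at most $M$, put $x^2=\ell\sum_i\|W_i\|^2$. Then
\[
\begin{split}
|\hat F(1)|&\le\|P\|\|L\|\prod_i(1+\|W_i\|)\le\frac{M-x^2}2\Big(1+\frac x\ell\Big)^\ell\\
&\le h(x)\exp\Big(-\frac{x^2}{2\ell(1+\sqrt M)}\Big),
\end{split}
\]
because $\log(1+y)\le y-y^2/(2+2y)$ for $y\ge0$. Since $h'(0)>0$, there is $x_0>0$ with $\max_{[0,x_0]}h<h^*$. Distinguishing $x\le x_0$ and $x>x_0$ gives $|\hat F(1)|\le h^*-c/\ell$.

{\em The width term.} Let $q=2^d$ with $2n\le q<4n$, and let $p=d+1$. Put $a_0=1$, $a_1=-3$ and $a_k=4(-1)^k$ for $k\ge2$. Taking second differences in $j$ shows that
\[
\sum_{k=0}^da_k(j+1-k)_+=(-1)^j,\quad j=0,\dots,d .
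\]
Consider \eqref{eq:shallow} with ReLU and $L_0=I$. The rows of $W_0$ are the vectors $(y,1-k)$, for $y\in\{0,1\}^d$ and $0\le k\le d$. Output $y$ combines the units $(y,k)$ with the coefficients $a_k$. Then $\|L_0\|=\sqrt p$, $\|W_0\|\le p\sqrt{pq}$ and $\|P_0\|\le4\sqrt{pq}$. For $x\in\{0,1\}^d$, the input $(x,1)/\sqrt p$ lies in the unit ball and has output $((-1)^{x\cdot y})_y/\sqrt p$. These $q$ outputs are orthogonal and have equal lengths.

Rescale each of the three matrices to norm $\sqrt{M/3}$. We get an element of $\cF(M)$ for which the common length is at least $(M/3)^{3/2}/(4p^3\sqrt q)$. The outputs of a network with $n$ neurons lie in the range of its matrix $P$, which has dimension at most $q/2$. The mean squared distance from an orthonormal basis of $\RR^q$ to such a subspace is at least $1/2$. The error is therefore at least $cn^{-1/2}(\log n)^{-3}$.
\end{proofof}

\subsection{Proof of Corollary \ref{cor:train}}\label{pf:train}
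\begin{proofof}{Corollary~\ref{cor:train}}
By comparison with the zero network, both infima may be restricted to energies at most $M=(J(0)+1)/\lambda$. The corresponding maps are uniformly bounded for $|\cdot|_r$, so $J$ is Lipschitz on them. Theorems~\ref{th:res} and~\ref{th:euler} pass from either class to the other without increasing the energy. This gives the bound on $|J_{n,\ell}-J_\infty|$.

Now take any sequence as in the statement. Its costs converge to $J_\infty$. By Theorem~\ref{th:hom}, a subsequence of its maps converges to the map $F$ of a DiPaNet with energy $\cE\le\liminf\cE_m$. Along this subsequence, $\lambda\cE_m\to J_\infty-J(F)$. Hence $J(F)+\lambda\cE\le J_\infty$. So equality holds, the DiPaNet is optimal, and $\cE_m\to\cE$.
\end{proofof}

\section{Nomenclature}
\begin{table}[ht]
\centering
\caption{Nomenclature}
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
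\hline
DeepNet, DeepCNN & Networks \eqref{eq:net} and \eqref{eq:cnn}\\
DeepResNet, DeepResCNN & Their residual forms\\
DiPaNet & Network \eqref{eq:dipa}\\
$n$, $\ell$ & Width and depth\\
$|\cdot|_r$ & Sup norm on the ball of radius $r$\\
$\sigma^{[c]}$ & Dilation \eqref{eq:dil}\\
$\cE$ & Energy\\
$e_B(n,\ell)$ & Best error of blind schemes\\
\hline
\end{tabular}
\end{table}

\end{document}
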